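# Overdispersion versus change-points in the Poisson and negative binomial rate models: sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when overdispersion can be distinguished from change-points in $n$ independent counts whose mean changes at most $K$ times. The means need not be bounded above and segments may have length one. A fixed fraction $\gamma<1$ of the means must stay away from zero.

Fix $\eta\in(0,1/2)$. For $n^{1/2+\eta}\le K\le cn$, with $c$ a small constant, the smallest negative binomial dispersion distinguishable from the Poisson model is of order $K/(n\log n)$. For a shape parameter in a compact interval and $K\le\gamma'n$, where $\gamma'<\gamma$, the minimax estimation error is of order $n^{-1/2}+K/\{n\log\log(e^e+K^2/n)\}$. We find its exact constant when $K\ge n^{1/2+\eta}$. These results come from a general equivalence between independent multiplicative noise and a definite number of change-points. For known dispersion and at least $n^{1/2+\eta}$ changes, we also find the jump size that is necessary and sufficient for estimating their number with vanishing relative error.

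## Introduction

Let $Y_1,\dots,Y_n$ be independent counts, where $Y_t$ has mean $\mu_t$ and variance $\mu_t+\alpha\mu_t^2$. Their law is Poisson if $\alpha=0$, and negative binomial with shape $\phi=1/\alpha$ otherwise. The signal $\mu$ is piecewise constant, with $K(\mu)=\#\{t<n:\mu_t\ne\mu_{t+1}\}$ change-points. In RNA-seq data, $t$ is a position on a genome and the change-points delimit transcribed regions.

Cleynen and Lebarbier [5] proved an oracle inequality for a penalized likelihood estimator in this model, and later treated other exponential families [6]. In [5], the shape is known, the parameters are bounded, and segments have length at least of order $\log^2n$. In their application, $\phi$ is estimated separately, without a guarantee, and the Poisson fit produces many very short segments.

The last observation reflects an ambiguity of the model. A negative binomial variable is a Poisson variable with a random mean, so an overdispersed sequence is also a Poisson sequence that changes at every position. We ask how far the data can resolve this ambiguity.

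The answer depends on one resolution, $1/T$, on the variance-stabilized scale, where
$$T^2=\log n+\alpha\log^2n .$$
Our main theorem assigns an equivalent number of change-points to any i.i.d. multiplicative perturbation of the rates. One statistic detects that many changes, up to a constant factor and an error slightly above $\sqrt n$. Conversely, that many changes suffice to hide the perturbation. Under the restrictions stated in the abstract, this gives the boundary for choosing between the two models. The same tools give the minimax risk for $\phi$, and estimators of $K(\mu)$ that need no minimal segment length.

The closest earlier results concern sparse Gaussian means. We borrow from Jin and Cai [12], Jin [11] and Cai and Jin [2] the use of Fourier statistics to count non-null effects, and of priors with matching Fourier transforms for lower bounds. Carpentier and Verzelen [3] gave the minimax theory for testing sparsity. Comminges, Collier, Ndaoud and Tsybakov [7] obtained the rate $k/\{n\log(ek^2/n)\}$ for the Gaussian variance with $k\ge\sqrt n$ non-null means. Chen [4] extended proportion estimators to some exponential families. Comparing neighbouring observations is classical [13].

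For change-points, confidence statements on their number appear in [8, 10], and the limits of their individual detection in [15]. We know of no earlier minimax result for the dispersion of counts under an unknown segmentation. Two features separate it from the Gaussian problem. Count models are not location models, and a change of $\phi$ perturbs the rates at all scales simultaneously. The second feature produces the iterated logarithm.

Section 1 defines the statistic and states the main theorem. Section 2 gives the exponential bounds. Section 3 states three applications. The main theorem is proved in Section 4 and the applications in Section 5.

## 1. Counting procedure

### 1.1 Models and statistic

Fix $A,\rho>0$, $0<\gamma'<\gamma<1$, $0<\eta<1/2$ and $1/A\le\phi_-<\phi_+<\infty$. Unless indicated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on these numbers. All statements hold for $n$ above a threshold depending only on them. Throughout, $0\le\alpha\le A$.

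Let $\mathcal G_0(\lambda)$ be the Poisson law with mean $\lambda$. For $\alpha=1/\phi>0$, put
$$\mathcal G_\alpha(\lambda)(y)=\frac{(\phi)_y}{y!}\frac{\theta^y}{(1+\theta)^{y+\phi}},\qquad \theta=\alpha\lambda,$$
where $(\phi)_y$ is the rising factorial.

Given $\mu\in[0,\infty)^n$ and a random variable $W\ge0$, let $\mathbf P_{\alpha,\mu,W}$ be the law of independent counts with $Y_t\mid W_t\sim\mathcal G_\alpha(\mu_tW_t)$, where the $W_t$ are independent copies of $W$. We omit $W$ when $W=1$.

The variance-stabilizing map [1] is
$$u(\lambda)=\alpha^{-1/2}\operatorname{arsinh}\sqrt{\alpha\lambda},$$
read as $\sqrt\lambda$ when $\alpha=0$. It satisfies
$$\frac{du}{d\log\lambda}=\frac12\sqrt{\frac{\lambda}{1+\alpha\lambda}}.\tag{1}$$

Given a count $y$, let $G,G'$ be independent standard gamma variables with shapes $y+\frac12$ and $\phi$. Put $Z=u(G/(\alpha G'))$, with $\alpha G'=1$ when $\alpha=0$. Define
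$$a_\omega(y)=\frac{\mathbf E[\cos(\omega Z)\mid y]}{\chi(\omega)},\qquad \chi(\omega)=\prod_{j\ge0}\Big(1+\frac{\phi\,\omega^2}{4(\phi+j)^2}\Big)^{-1},$$
with $\chi(\omega)=e^{-\omega^2/4}$ when $\alpha=0$.

Let $\psi(x)=4\sin^2(x/2)/x^2=\int_{-1}^1(1-|\omega|)e^{i\omega x}d\omega$. For $S>0$, set
$$F_S(v,v')=\{1-\psi(S(v-v'))\}\{1-\psi(S(v+v'))\}.$$
This function takes values in $[0,1]$, vanishes on the diagonal and is even in each variable. Expanding the product gives
$$F_S(v,v')=\int\cos(\omega v)\cos(\omega'v')\,\nu_S(d\omega,d\omega'),$$
where the signed measure $\nu_S$ is supported on $[-2S,2S]^2$ and has total variation at most $4$.

**Definition 1.1.** The counting statistic at frequency $S$ is
$$\hat K_{\alpha,S}=\sum_{t<n}\int a_\omega(Y_t)\,a_{\omega'}(Y_{t+1})\,\nu_S(d\omega,d\omega').$$
We write $\hat K$ for the choice $S=\eta T/48$.

### 1.2 Main result

Call position $t$ *active* if $\mathbf P(\mu_tW\ge\rho)\ge\gamma$. With $W'$ an independent copy of $W$, define
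$$q_t=\mathbf E\big[1\wedge T^2\{u(\mu_tW)-u(\mu_tW')\}^2\big],\qquad Q=\sum_{t\text{ active}}q_t .$$

**Theorem 1.2.** Let $\mu\in[0,\infty)^n$, and let $W\ge0$ have an arbitrary law.

(i) Under $\mathbf P_{\alpha,\mu}$, with probability at least $1-1/n$,
$$\hat K\le K(\mu)+n^{(1+\eta)/2}.$$
Under $\mathbf P_{\alpha,\mu,W}$, with probability at least $1-1/n$,
$$\hat K\ge cQ-n^{(1+\eta)/2}.$$

(ii) Suppose that every position is active or has $\mu_t=0$. There is a signal $\tilde\mu$ with $K(\tilde\mu)\le K(\mu)$ and $\tilde\mu_t\ge\rho/2$ at active positions, and there are random signals $\mu^0,\mu^1$, such that
$$\mathbf E\,\#\{t:\mu^0_t\neq\tilde\mu_t\}\le CQ,\qquad \mathbf E\,\#\{t:\mu^1_t\ne\mu_t\}\le CQ,$$
$$d_{TV}\big(\mathbf E\,\mathbf P_{\alpha,\mu^0},\ \mathbf E\,\mathbf P_{\alpha,\mu^1,W}\big)\le n^{-2}.$$

Thus the noise $W$ is equivalent, up to constants, to $Q$ change-points. No moment condition is imposed on $W$, and $\hat K$ does not use its law.

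## 2. Exponential bounds

### 2.1 Control of $\hat K$

The randomized transform $Z$ turns both count models into exact folded location models.

**Lemma 2.1.** If $Y\sim\mathcal G_\alpha(\lambda)$, then $Z$ has the law of $|u(\lambda)+\xi|$, where $\xi$ is symmetric with characteristic function $\chi$. Consequently, $\mathbf E\,a_\omega(Y)=\cos(\omega u(\lambda))$ for every $\lambda\ge0$.

The Poisson case is the classical mixture representation of a noncentral chi-square. The other case parallels Fisher's $z$-transform of the intraclass correlation. We claim no priority for either identity.

*Proof.* **Poisson case.** With $v=\sqrt\lambda$, the density of $Z$ on $(0,\infty)$ is
$$\sum_y\frac{e^{-v^2}v^{2y}}{y!}\frac{2z^{2y}e^{-z^2}}{\Gamma(y+\frac12)}=\frac{e^{-(z-v)^2}+e^{-(z+v)^2}}{\sqrt\pi}.$$

**Negative binomial case.** Put $x=\operatorname{arsinh}\sqrt\theta$, $r=\tanh x$ and $V=\tanh(\sqrt\alpha Z)$. Given $Y=y$, the variable $V^2=G/(G+G')$ is $\mathrm{Beta}(y+\frac12,\phi)$. We have
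$$\frac{(\phi)_y(\phi+\frac12)_y}{y!\,(\frac12)_y}=\frac{(2\phi)_{2y}}{(2y)!}.$$
Summing over $y$ therefore shows that $V$ has density
$$\frac{(1-r^2)^\phi(1-v^2)^{\phi-1}}{B(\frac12,\phi)}\big\{(1-rv)^{-2\phi}+(1+rv)^{-2\phi}\big\}.$$
The substitution $v=\tanh z$ gives a density proportional to $\cosh^{-2\phi}(z-x)+\cosh^{-2\phi}(z+x)$.

The density proportional to $\cosh^{-2\phi}$ is that of half the log-ratio of two independent gamma variables of shape $\phi$. Hence $\xi$ has characteristic function $|\Gamma(\phi+i\omega\sqrt\phi/2)|^2/\Gamma(\phi)^2$. By Euler's product, this is $\chi(\omega)$. ∎

**Proposition 2.2.** Under $\mathbf P_{\alpha,\mu,W}$, with $U_t=u(\mu_tW_t)$,
$$\mathbf E\hat K_{\alpha,S}=\sum_{t<n}\mathbf E\,F_S(U_t,U_{t+1}).\tag{2}$$
Moreover, $\mathbf P(|\hat K-\mathbf E\hat K|>n^{(1+\eta)/2})\le1/n$.

*Proof.* Identity (2) follows from Lemma 2.1 and independence.

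Separate the first factor of $\chi$ and compare the remaining sum of logarithms with an integral. This gives
$$-\log\chi(\omega)\le\log\Big(1+\frac{\alpha\omega^2}4\Big)+\min\Big(\frac{\omega^2}4,\frac{\pi|\omega|}{2\sqrt\alpha}\Big).\tag{3}$$
If $|\omega|\le\epsilon T$ with $\epsilon\le1$, the minimum is at most $3\epsilon\log n$. To see this, use its first term when $\alpha\log n\le1$ and its second otherwise. Each summand of $\hat K$ is thus bounded by $M=4(1+AT^2)^2n^{\eta/4}$.

For any sum $\Sigma=\sum_tg(Y_t,Y_{t+1})$ with $|g|\le M$, the bounded differences inequality gives
$$\mathbf P(|\Sigma-\mathbf E\Sigma|>x)\le2e^{-x^2/(8nM^2)}.\tag{4}$$
Take $x=n^{(1+\eta)/2}$. ∎

### 2.2 Control of the high frequencies

Frequencies much larger than $T$ are invisible in the data. For real $v$, write $P_v=\mathcal G_\alpha(u^{-1}(|v|))$. Let
$$k_S(x)=\frac{\sin(2Sx)}{\pi x}\,\psi(Sx).$$
Its Fourier transform vanishes outside $[-3S,3S]$, and $|k_S''(x)|\le CS^3/(1+S^2x^2)$.

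**Lemma 2.3.** For $S=8T$ and every real $v$,
$$\Big\|P_v-\int P_{v+x}\,k_S(x)\,dx\Big\|_1\le n^{-3}.$$

*Proof.* Put $b=(\log n)/(2T)$, so that $2b\sqrt\alpha\le1$. Each $P_z(y)$ extends analytically to $|\operatorname{Im}z|\le b$. In the two models it equals, respectively,
$$e^{-z^2}\frac{z^{2y}}{y!}\qquad\text{and}\qquad\frac{(\phi)_y}{y!}\tanh^{2y}(\sqrt\alpha z)\cosh^{-2\phi}(\sqrt\alpha z).$$
Recall that $|\cosh w|^2-|\sinh w|^2=\cos(2\operatorname{Im}w)$. The sums $\sum_y|P_z(y)|$ are therefore
$$e^{2(\operatorname{Im}z)^2}\qquad\text{and}\qquad\cos(2\sqrt\alpha\operatorname{Im}z)^{-\phi}.$$
Both are at most $e^{4b^2}\le n$.

Let $f(z)=\sum_yg(y)P_{v+z}(y)$ with $|g|\le1$. Move the integral $\int fk_S$ to the line $\operatorname{Im}z=-b$ and split the sine into exponentials. Then move the term containing $e^{2iSz}$ to the line $\operatorname{Im}z=b$. The pole at zero contributes $f(0)$.

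On both lines, $|\psi(Sz)|\le4e^{Sb}/(S|z|)^2$. Consequently,
$$\Big|\int fk_S-f(0)\Big|\le\frac{4ne^{-Sb}}{\pi S^2}\int\frac{dx}{(x^2+b^2)^{3/2}}=\frac{8ne^{-Sb}}{\pi(Sb)^2}.$$
Since $Sb=4\log n$, this is at most $n^{-3}$. ∎

## 3. Applications

If all means vanish, the data carry no information on the dispersion. We therefore use the class
$$\mathcal S(K)=\big\{\mu\in[0,\infty)^n:\ K(\mu)\le K,\ \ \#\{t:\mu_t\ge\rho\}\ge\gamma n\big\}.$$

### 3.1 Choice of the model

Put
$$r(\alpha)=\frac Kn\,\frac{\alpha^2}{\log(1+\alpha^2T^2)},\qquad r(0)=\frac{K}{n\log n}.$$

**Theorem 3.1.** Let $0\le\alpha<\alpha'\le A$ and $n^{1/2+\eta}\le K\le cn$. Consider testing $\{\mathbf P_{\alpha,\mu}:\mu\in\mathcal S(K)\}$ against $\{\mathbf P_{\alpha',\mu}:\mu\in\mathcal S(K)\}$.

- If $\alpha'-\alpha\ge Cr(\alpha)$, the test rejecting when $\hat K>2K$ has both error probabilities at most $1/n$.
- If $\alpha'-\alpha\le cr(\alpha)$, the two maximal error probabilities of any test sum to at least $1/2$.

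The case $\alpha=0$ is the choice between the Poisson and negative binomial models. The boundary is of order $K/(n\log n)$ for $\alpha\le1/\log n$. It then decreases as $K/(n\alpha\log^2n)$ until $\alpha=(\log n)^{-2/3}$. For fixed $\alpha>0$, it is of order $K/(n\log\log n)$.

### 3.2 Estimation of the shape parameter

Define
$$R_n(K)=\inf_{\hat\phi}\ \sup_{\phi\in[\phi_-,\phi_+],\ \mu\in\mathcal S(K)}\mathbf E_{1/\phi,\mu}|\hat\phi-\phi|.$$

**Theorem 3.2.** (a) For $0\le K\le\gamma'n$,
$$R_n(K)\asymp\frac1{\sqrt n}+\frac{K}{n\log\log(e^e+K^2/n)}.$$

(b) Uniformly for $n^{1/2+\eta}\le K\le\gamma'n$,
$$R_n(K)=\frac{1+o(1)}{4\log\log n}\,\log\frac{\gamma n}{\gamma n-K}.$$

(c) One estimator, which does not use $K$, attains the order in (a) for all $n^{1/2+\eta}\le K\le\gamma n/3$.

The parametric rate is therefore attainable exactly when $K=O(\sqrt n)$. When $K$ is proportional to $n$, in the range of (b), consistent estimation is still possible, but only at the rate $1/\log\log n$.

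### 3.3 Estimation of the number of segments

Let $\mathcal J(d)$ be the set of signals with $K(\mu)\ge n^{1/2+\eta}$ whose nonzero jumps all satisfy $|u(\mu_{t+1})-u(\mu_t)|\ge d$. Call an estimator *ratio-consistent* on a class if its ratio to $K(\mu)$ tends to one in probability, uniformly on that class.

**Theorem 3.3.** (a) If $\alpha$ is known, a ratio-consistent estimator on $\mathcal J(d_n)$ exists if and only if $d_nT\to\infty$.

(b) If $\phi\in[\phi_-,\phi_+]$ is unknown, a ratio-consistent estimator exists on $\mathcal S(\gamma'n)\cap\mathcal J(\log\log n/\log n)$.

The critical jump in (a) is $1/\sqrt{\log n}$ for Poisson counts and $1/\log n$ for a fixed negative binomial shape. Segment lengths play no role. In the Poisson case, this is related to the logarithmic gain in support size estimation [14, 16].

We report no simulations and make no claim about moderate sample sizes. Our lower bounds use means close to zero, and some also use unbounded means. They are not asserted under the two-sided parameter bounds of [5].

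## 4. Proof of Theorem 1.2

### Part (i)

If $W=1$, then (2) gives $\mathbf E\hat K\le K(\mu)$. By Proposition 2.2, it remains to show that $\mathbf E\hat K\ge cQ$ in general.

For any pseudometric $d$ and i.i.d. variables $X,X'$, the triangle inequality gives
$$\mathbf E\,d^2(X,X')\le4\inf_x\mathbf E\,d^2(X,x).\tag{5}$$

Let $S=\eta T/48$, let $t$ be active and fix $v\ge0$. We use $1-\psi(x)\ge c(1\wedge x^2)$.

- If $v\ge1/S$, then $F_S(U_t,v)\ge c\{1\wedge T^2(U_t-v)^2\}$. By (5), $\mathbf EF_S(U_t,v)\ge cq_t$.
- If $v<1/S$, then $U_t\ge u(\rho)\ge2/S$ with probability at least $\gamma$. Hence $\mathbf EF_S(U_t,v)\ge c\ge cq_t$.

Apply this conditionally on a neighbour of $t$ and sum in (2). Each pair is used at most twice.

### Part (ii)

We first construct the two priors at a single position.

**Proposition 4.1.** Let $m\ge\rho/2$, $U=u(mW)$ and $E=\{|U-u(m)|\le1/T\}$. Put
$$a=\mathbf P(E^c),\qquad b=T^2\,\mathbf E[(U-u(m))^2\mathbf 1_E],$$
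and suppose that $a<1$. There are a number $0\le s\le Cb/(1-a)$, a number $m'$ with $|u(m')-u(m)|\le1/T$, and probability laws $\pi^0,\pi^1$ on $[0,\infty)$ such that
$$\pi^0\ge\frac{\mathrm{Law}(m'\mathbf 1_E+mW\mathbf 1_{E^c})}{1+s},\qquad\pi^1\ge\frac{\delta_m}{1+s},$$
$$\Big\|\int\mathcal G_\alpha(\lambda)\,\pi^0(d\lambda)-\int\mathbf E\,\mathcal G_\alpha(\lambda W)\,\pi^1(d\lambda)\Big\|_1\le2n^{-3}.$$

*Proof.* We collapse the small perturbations to a point, correct the low frequencies, and then restore positivity.

Write $u_0=u(m)$, $u_1=\mathbf E[U\mid E]$ and $m'=u^{-1}(u_1)$. Let $L_E$ and $L_{E^c}$ be the parts of the law of $U$ on $E$ and $E^c$. The signed measure
$$\sigma=L_E-(1-a)\delta_{u_1}$$
has zero mass and zero first moment. By Taylor's formula at $u_1$, the function $g=\sigma*k_{8T}$ satisfies $\int g=0$ and
$$|g|\le C_0\,b\,h,\qquad h(x)=\frac{T}{\pi\{1+T^2(x-u_0)^2\}}.$$

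Let $X$ have density $h$ and be independent of $W$. Define $\tau_w(x)=\operatorname{sign}(x)\,u(w\,u^{-1}(|x|))$, and let $\Pi$ be the law of $\tau_W(X)$.

By (1) and $T\to\infty$, we have $W\in[1/4,4]$ on $E$. Also by (1), the derivative of $\tau_w$ lies between $1$ and $\sqrt w$. For a value $w$ taken on $E$, it follows that
$$|\tau_w^{-1}(x)-u_0|\le2|x-\tau_w(u_0)|\le2|x-u_0|+2/T.$$
The density of $\tau_w(X)$ is then at least $h/18$. Hence $\Pi\ge(1-a)h(x)\,dx/18$.

Take $s=18C_0b/(1-a)$, so that $g\,dx+s\Pi\ge0$. Let $\pi^0$ be the image, under $x\mapsto u^{-1}(|x|)$, of the probability measure
$$\frac{(1-a)\delta_{u_1}+L_{E^c}+g\,dx+s\Pi}{1+s}.$$
Let $\pi^1=\{\delta_m+s\,\mathrm{Law}(u^{-1}(|X|))\}/(1+s)$.

The count law generated by $\pi^1$ and the noise $W$ is the mixture of the $P_v$ against $(L_E+L_{E^c}+s\Pi)/(1+s)$. The two mixing measures differ by $(\sigma-\sigma*k_{8T})/(1+s)$. Since $\sigma$ has total variation at most $2$, Lemma 2.3 concludes the proof. ∎

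We now draw the coordinates independently, using a construction that depends on $t$ only through $\mu_t$.

- If $\mu_t=0$, all three signals equal zero at $t$.
- If $t$ is active and $q_t\ge\gamma/2$, take $\tilde\mu_t=\rho$, $\mu^0_t=\mu_tW_t$ and $\mu_t^1=\mu_t$. The two count laws coincide, and any probability is at most $2q_t/\gamma$.
- If $t$ is active and $q_t<\gamma/2$, choose $w_0$ such that
$$\mathbf E\big[1\wedge T^2\{u(\mu_tW)-u(\mu_tw_0)\}^2\big]\le q_t .$$
Put $m=\mu_tw_0$. Activity forces $u(m)\ge u(\rho)-1/T$, so $m\ge\rho/2$. Apply Proposition 4.1 to $m$ and $W/w_0$, for which $a+b\le q_t<1/2$. Take $\tilde\mu_t=m'$, $\mu_t^0\sim\pi^0$ and $w_0\mu^1_t\sim\pi^1$. Here $m'\ge\rho/2$, because $u(m')\ge u(\rho)-2/T$.

At each active position, the two probabilities of modification are at most $Cq_t$. Since $\tilde\mu_t$ is a function of $\mu_t$, we have $K(\tilde\mu)\le K(\mu)$. Summing the coordinatewise total variation distances completes the proof. ∎

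## 5. Appendices

### 5.1 Proof of Theorem 3.1

Let $V_\beta$ be a gamma variable with mean one and variance $\beta$, with $V_0=1$. Then $\mathcal G_\beta(\lambda)=\mathbf E\,\mathcal G_0(\lambda V_\beta)$. Moreover, $V_{\alpha'}$ has the law of an independent product $V_\alpha W$, where
$$W=\frac{\alpha'}{\alpha}\,\mathrm{Beta}\Big(\frac1{\alpha'},\frac1\alpha-\frac1{\alpha'}\Big)$$
if $\alpha>0$, and $W=V_{\alpha'}$ if $\alpha=0$. Thus $\mathbf P_{\alpha',\mu}=\mathbf P_{\alpha,\mu,W}$.

**Reduction to $\log W$.** We have $\mathbf EW=1$ and $\mathbf EW^2\le1+A$. Put $\gamma_0=1/\{8(1+A)\}$ and $I=[1/2,1/\gamma_0]$. The Paley–Zygmund and Markov inequalities give $\mathbf P(W\in I)\ge\gamma_0$. By (5), every bounded pseudometric $d$ satisfies
$$\mathbf E\,d^2(W,W')\asymp\mathbf E[d^2(W,W')\mathbf 1_{W'\in I}].$$
For $w'\in I$ and $\mu_t\ge\rho$, formula (1) and monotonicity give
$$1\wedge T|u(\mu_tw)-u(\mu_tw')|\ge c\,\{1\wedge T|\log(w/w')|\}.$$
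The reverse inequality holds, with another constant, when $\mu_t=4\rho$. Set $\bar q=\mathbf E[1\wedge T^2\log^2(W/W')]$. We obtain $q_t\ge c\bar q$ if $\mu_t\ge\rho$, and $q_t\le C\bar q$ if $\mu_t=4\rho$.

**Evaluation of $\bar q$.** Since $1-(\sin x)/x\asymp1\wedge x^2$,
$$\bar q\asymp\frac1T\int_0^T\big(1-|\mathbf EW^{i\omega}|^2\big)\,d\omega.$$
Euler's product gives
$$\partial_\beta\big(-\log|\mathbf EV_\beta^{i\omega}|^2\big)=\frac1{\beta^2}\sum_{j\ge0}\frac{2\omega^2}{(\beta^{-1}+j)\{(\beta^{-1}+j)^2+\omega^2\}}.$$
By integral comparison, this lies between $\ell_\omega(\beta)$ and $(1+2A)\ell_\omega(\beta)$, where $\ell_\omega(\beta)=\beta^{-2}\log(1+\beta^2\omega^2)$. The function $\ell_\omega$ increases with $\omega$, and $\ell_{T/2}\ge\ell_T/4$. Therefore
$$\bar q\asymp1\wedge\int_\alpha^{\alpha'}\ell_T(\beta)\,d\beta\asymp1\wedge\{(\alpha'-\alpha)\ell_T(\alpha)\}.\tag{6}$$

For the second comparison, the upper bound holds because $\ell_T$ decreases. For the lower bound, note that $1/\ell_T(\alpha)\le\alpha^2+T^{-2}$. Every $\beta\le\alpha+1/\ell_T(\alpha)$ thus satisfies $\beta\le(2+A)\max(\alpha,1/T)$, whence $\ell_T(\beta)\ge c\,\ell_T(\alpha)$.

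**Conclusion.** Observe that $r(\alpha)=K/\{n\ell_T(\alpha)\}$. Apply Theorem 1.2(i) with $(\rho/2,\gamma_0)$ in place of $(\rho,\gamma)$. Under the alternative, $Q\ge cn\bar q$, so (6) proves the first assertion.

For the second, apply Theorem 1.2(ii) with $(2\rho,\gamma_0)$ and the constant signal $4\rho$. Then $\tilde\mu$ is constant and at least $\rho$. For $c$ small, each random signal has on average at most $K/20$ modified coordinates. With probability at least $0.9$ it has at most $K/2$ of them, and so belongs to $\mathcal S(K)$. The sum of the errors is therefore at least $0.8-n^{-2}$. ∎

### 5.2 The statistic at a wrong shape parameter

For $\Omega\ge2$ and $\varphi\in[\phi_-,\phi_+]$, write $\hat K(\varphi)=\hat K_{1/\varphi,\,\Omega/\sqrt\varphi}$ and
$$\Delta=\sup_\varphi|\hat K(\varphi)-\mathbf E\hat K(\varphi)|.$$
After rescaling the frequencies, this statistic integrates, against the fixed measure $\nu_\Omega$, products of the functions
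$$\mathbf E\big[\cos(\omega\operatorname{arsinh}\sqrt{G/G'})\mid y\big]\prod_{j\ge0}\Big(1+\frac{\omega^2}{4(\varphi+j)^2}\Big).$$
The derivative of the expectation in $\varphi$ is bounded by $\mathbf E|\log G'-\mathbf E\log G'|\le C$. By (3), the product is at most $Ce^{C\Omega}$, and its logarithmic derivative is $O(\Omega^2)$.

Bound $\Delta$ by the deviation at $\phi_-$ plus the integral of the absolute centred derivative. Then (4) and Minkowski's inequality give, for every $p\ge1$,
$$\|\Delta\|_{L^p}\le C_p\,e^{C_1\Omega}\sqrt n .\tag{7}$$

Let $\phi$ be the true shape, and let $\varphi=\phi+\delta$ with $\delta>0$. The factorization of Section 5.1 and identity (2) give
$$\mathbf E\hat K(\phi+\delta)=\sum_{t<n}\mathbf EF_\Omega(X_t,X_{t+1}),\qquad X_t=\operatorname{arsinh}\sqrt{\mu_t(1-D_t)/\phi}.\tag{8}$$
Here the $D_t$ are i.i.d. $\mathrm{Beta}(\delta,\phi)$. The formula also holds for $\delta=0$, with $D_t=0$.

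The derivative $|dX_t/dD_t|$ is at most $1$ when $D_t\le1/2$. It is everywhere at least $c$ when $\mu_t\ge\rho$.

On $(0,1/2]$, the density of $D$ is $\delta x^{\delta-1}e^{O(\delta+x)}$. Also $\mathbf ED\le\delta/\phi$. Hence, for $x\le1/2$ and all $z>0$,
$$\mathbf P(D\le x)=x^\delta(1+O(\delta)),\quad \mathbf P(z\le D\le2z)\le C\delta,\quad \mathbf E[D^2\mathbf 1_{D\le x}]\le C\delta x^2.\tag{9}$$

**Lemma 5.1.** Let $\varepsilon\in(0,1)$. Suppose that $\Omega\ge\Omega_0(\varepsilon)$, $n\ge n_0(\varepsilon)$, and at least $\gamma n$ means are at least $\rho$. Then, for $0\le\delta\le\phi_+-\phi$,
$$\mathbf E\hat K(\phi+\delta)\ge\Lambda(\delta):=(1-\varepsilon)\gamma n\,(1-\Omega^{-2\delta}).$$

*Proof.* The case $\delta=0$ is clear. Limits below are taken as $\Omega\to\infty$. Call a pair *close* if $|X_t-X_{t+1}|\le(\log\Omega)/\Omega$. For any other pair, $F_\Omega=1-o(1)$, because $\psi(x)\le4/x^2$.

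If $\mu_t\ge\rho$, then, given its neighbour, closeness confines $D_t$ to an interval of length $x=C(\log\Omega)/\Omega$.

Suppose first that $\delta\le(\log\Omega)^{-1/2}$. The part of this interval above $x$ lies in some $[z,2z]$. By (9), a pair is close with probability at most $x^{2\delta}+C\delta$ if both its means are at least $\rho$. The bound is $x^\delta+C\delta$ if one of them is. Since $1-x^\delta\ge(1-x^{2\delta})/2$, summation gives
$$\mathbf E\hat K(\phi+\delta)\ge(1-o(1))(\gamma n-1)(1-x^{2\delta}-C\delta).$$
Now $\log(1/x)\sim\log\Omega$, and
$$\frac{\delta}{1-\Omega^{-2\delta}}\le\delta+\frac1{2\log\Omega}=o(1).$$
This proves the claim in the first case.

For larger $\delta$, split $[0,1]$ at $\sqrt x$ and $1-\sqrt x$. Any interval of length $x$ then has probability at most $C(x^{\delta/2}+x^{\phi_-/2}+x^{1/2})=o(1)$. At least $\gamma n-1$ pairs therefore contribute $1-o(1)$ each. ∎

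### 5.3 Proof of Theorem 3.2

#### Upper bounds

Choose $\varepsilon>0$ with $(1+2\varepsilon)\gamma'+2\varepsilon\le(1-2\varepsilon)\gamma$, and put
$$\Omega=\max\Big\{\Omega_0(\varepsilon),\ \frac{\log(1+K^2/n)}{4C_1}\Big\}.$$
Constants in this part may depend on $\varepsilon$. By (7),
$$\|\Delta\|_{L^p}\le C_p\sqrt n\,(1+K^2/n)^{1/4}.\tag{10}$$

Define the continuous criterion
$$J(\varphi)=\max\Big\{\hat K(\varphi)-K,\ \sup_{\varphi\le\varphi'\le\phi_+}\big[\Lambda(\varphi'-\varphi)-\hat K(\varphi')\big]\Big\}.$$
Let $\mathcal C=\{\varphi:J(\varphi)\le\max(\varepsilon K,\min J)\}$. Our estimator $\hat\phi$ is the midpoint of the convex hull of $\mathcal C$.

Lemma 5.1 and $\mathbf E\hat K(\phi)\le K$ give $J(\phi)\le\Delta$. For $\varphi_1\le\varphi_2$ in $\mathcal C\cup\{\phi\}$, it follows that
$$\Lambda(\varphi_2-\varphi_1)\le J(\varphi_1)+J(\varphi_2)+K\le K+2\max(\varepsilon K,\Delta).\tag{11}$$

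On $\{\Delta\le\varepsilon n\}$, inverting $\Lambda$ gives
$$|\hat\phi-\phi|\le\frac{C(K+\Delta)}{n\log\Omega}.$$
By (10), $\mathbf E\Delta\le C(\sqrt n+K)$ and $\mathbf P(\Delta>\varepsilon n)\le Cn^{-1/2}$. This proves the upper bound in (a).

If $K\ge n^{1/2+\eta}$, taking $p$ large in (10) gives $\mathbf P(\Delta>\varepsilon K)\le1/n$. Outside this event, $\phi\in\mathcal C$, so (11) yields
$$\Lambda(2|\hat\phi-\phi|)\le(1+2\varepsilon)K.$$
Since $\log\Omega\sim\log\log n$, letting $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (b).

For (c), use $\Omega=\eta\log n/(2C_1)$ and replace $K$ by zero in the definitions of $J$ and $\mathcal C$. Now $J(\phi)\le K+\Delta$, so $\Lambda(|\hat\phi-\phi|)\le2(K+\Delta)$. For $K\le\gamma n/3$ and $\varepsilon$ small, the argument for (a) applies.

#### Lower bound in (b)

Put $\kappa=K/(\gamma n)$ and $\phi=\phi_-$. For small $\varepsilon>0$, let
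$$\delta=(1-\varepsilon)\frac{-\log(1-\kappa)}{2\log\log n}.$$
Take $\alpha=1/(\phi+\delta)$ and $W=1-D$, where $D\sim\mathrm{Beta}(\delta,\phi)$. Then
$$\mathbf E\,\mathcal G_\alpha(\lambda W)=\mathcal G_{1/\phi}\big(\lambda\phi/(\phi+\delta)\big).$$

Apply Proposition 4.1 with $m=2\rho$. Here $E=\{D\le x\}$ for some $x\asymp1/\log n$. By (9),
$$1-a=(\log n)^{-\delta}(1+O(\delta))\ge c,\qquad b=O(\delta).$$
In particular, $s=O(\delta)$.

Let $\varepsilon'>0$ be small. On the first $n_1=\lceil(1+\varepsilon')\gamma n\rceil$ positions, draw the signal independently from $\pi^0$ under one prior and from $\pi^1$ under the other. Set it to zero elsewhere. Use shape $\phi+\delta$ under the first prior. Under the second, multiply the signal by $\phi/(\phi+\delta)$ and use shape $\phi$. The two data laws are within $n^{-2}$ in total variation.

We check that both signals belong to $\mathcal S(K)$ with probability tending to one. Under either prior, the expected number of means below $\rho$ among the first $n_1$ is $O(n\delta)=o(n)$. Under the second, the expected number of changes is $1+O(n\delta)=o(K)$. Under the first, it is at most
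$$1+n_1\Big\{1-\Big(\frac{1-a}{1+s}\Big)^2\Big\}=1+n_1\{1-(1-\kappa)^{1-\varepsilon}+O(\delta)\}.$$
We have $1-(1-\kappa)^{1-\varepsilon}\le\kappa-\varepsilon\kappa(1-\kappa)$. For $\varepsilon'$ small enough, the expectation is therefore at most $(1-c\varepsilon)K$. The indicators of change are one-dependent, so their sum has variance at most three times its mean. The Markov and Chebyshev inequalities complete the check.

After conditioning both priors on $\mathcal S(K)$, the data laws are still at distance $o(1)$. Le Cam's two-prior bound gives $R_n(K)\ge(1-o(1))\delta/2$. Let $\varepsilon\to0$.

#### Lower bound in (a)

To reach $K$ close to $\sqrt n$, we match moments. Keep $\phi=\phi_-$ and $D\sim\mathrm{Beta}(\delta,\phi)$, with $0<\delta\le\phi_+-\phi_-$.

The Gauss–Radau rule [9] gives a variable $\tilde D\in[0,1]$ with the same moments as $D$ up to order $2N$. It is supported on zero and on the roots of the Jacobi polynomial
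$$p_N(x)={}_2F_1(-N,N+\delta+\phi;1+\delta;x).$$
Since $p_N(0)=1$, the Pfaff–Saalschütz summation gives
$$\mathbf P(\tilde D=0)=\mathbf Ep_N(D)=\frac{N!\,(\phi)_N}{(1+\delta)_N(\phi+\delta)_N}\ge1-C\delta\log(1+N).\tag{12}$$
All moments of positive integer order of $D$ and $\tilde D$ lie in $[0,\delta/\phi]$.

Let $\theta=\rho/\phi$, $z=\theta(1-x)$ and
$$f_y(x)=\frac{(\phi+\delta)_y}{y!}\Big(\frac z{1+z}\Big)^y(1+z)^{-\phi-\delta}.$$
Then $P(y)=\mathbf Ef_y(D)$ is the law $\mathcal G_{1/\phi}(\rho)$. Put $\tilde P(y)=\mathbf Ef_y(\tilde D)$.

On the complex disc $|x|\le1$,
$$\Big|\frac z{1+z}\Big|^2\le\Big(\frac{2\theta}{1+2\theta}\Big)^2<\frac\theta{1+\theta}.$$
By continuity, there is a fixed $R>1$ such that $M_y=\sup_{|x|\le R}|f_y(x)|$ satisfies $\sum_yM_y^2/P(y)\le C$. Cauchy's estimate for the Taylor coefficients gives $|\tilde P(y)-P(y)|\le C\delta M_yR^{-2N}$. Consequently,
$$\sum_y\frac{(\tilde P(y)-P(y))^2}{P(y)}\le C\delta^2R^{-4N}.\tag{13}$$

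Compare the constant signal $\rho$ with shape $\phi$ to the random signal $(\phi+\delta)\theta(1-\tilde D_t)$ with shape $\phi+\delta$.

For $N=0$, the second signal is also constant. Taking $\delta=c/\sqrt n$ in (13) proves $R_n(K)\ge c/\sqrt n$.

For $K\ge\sqrt n$, take
$$N=\lceil C\log(eK^2/n)\rceil,\qquad\delta=\frac{cK}{n\log(1+N)}.$$
For $C$ large and $c$ small, (13) puts the two product laws within $0.1$ in total variation. By (12) and Markov's inequality, the random signal belongs to $\mathcal S(K)$ with probability at least $0.9$. Le Cam's bound gives $R_n(K)\ge c\delta$. ∎

### 5.4 Proof of Theorem 3.3

#### Known dispersion

At each change of a signal in $\mathcal J(d_n)$, we have $F_S\ge1-8/(Sd_n)^2$. If $d_nT\to\infty$, Proposition 2.2 therefore shows that $\hat K$ is ratio-consistent.

Conversely, suppose that $d_nT$ is bounded along a subsequence. Put $h=\pi/(48T)$, and fix an integer $l$ with $lh\ge d_n$ along it. Choose a real Schwartz function $f_0$ with $f_0(0)=1$ and Fourier support in $(-\pi/2,\pi/2)$. Define
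$$f(x)=f_0(x)\prod_{j=1}^l(1-x^2/j^2),\qquad\sigma=\sum_{j\in\mathbb Z}(-1)^jf(j)\,\delta_{jh}.$$
The measure $\sigma$ has mass one at zero and no other mass in $[-d_n,d_n]$. By Poisson summation, its Fourier transform vanishes on $[-24T,24T]$. Hence $\sigma*k_{8T}=0$, and both its total mass and its second moment vanish. Its positive and negative parts thus have a common mass $M>1$, which does not depend on $n$.

Set $\mu_t=0$ at odd positions. At even positions, take $\mu_t=u^{-1}(|X_t|)$, with the $X_t$ i.i.d. from $\sigma^-/M$ under one prior and from $\sigma^+/M$ under the other. By Lemma 2.3, the two data laws are within $n^{-2}$ in total variation.

Both signals belong to $\mathcal J(d_n)$ with probability tending to one. However, $K(\mu)/n$ tends to $1$ under the first prior and to $1-1/M$ under the second. No estimator is ratio-consistent.

#### Unknown dispersion

Write $K=K(\mu)$. Define $\hat H(\varphi)$ in the same way as $\hat K(\varphi)$, with $H=F_\Omega(1-F_\Omega)\ge0$ in place of $F_\Omega$. Its spectral measure is supported on $[-4\Omega,4\Omega]^2$ and has total variation at most $20$. Thus (7) and (8) also hold for $\hat H$, after enlarging $C_1$.

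Take $\Omega=\eta\log n/(2C_1)$. With probability tending to one, both statistics are within $K/\log n$ of their means, for all $\varphi$. We work on this event.

Let $\epsilon_n=(\log\log n)^{-3/2}$, and let $\hat\phi$ be the largest $\varphi\in[\phi_-,\phi_+]$ such that
$$\hat K(\varphi)\le(\gamma+\gamma')n/2,\qquad\hat H(\varphi)\le\epsilon_n\hat K(\varphi).\tag{14}$$
Take $\hat\phi=\phi_-$ if there is none. The estimator is $\hat K(\hat\phi)$.

The jump condition gives $\mathbf E\hat K(\phi)=(1-o(1))K$ and $\mathbf E\hat H(\phi)\le CK/(\log\log n)^2$. So $\phi$ satisfies (14), and $\hat\delta=\hat\phi-\phi\ge0$. Lemma 5.1, with $\varepsilon$ small, and the first constraint give $\Omega^{-2\hat\delta}\ge c$.

We need two bounds for deterministic $\delta$ with $\Omega^{-2\delta}\ge c$. First, $F_\Omega$ is bounded and $C\Omega$-Lipschitz. By (8) and the form of the density of $D$,
$$|\mathbf E\hat K(\phi+\delta)-\mathbf E\hat K(\phi)|\le Cn\,\mathbf E[1\wedge\Omega D]\le Cn\delta\log\Omega.\tag{15}$$

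Second, at least $(\gamma-\gamma')n-1$ pairs have $\mu_t=\mu_{t+1}\ge\rho$. Put $x=1/(4\Omega)$. For such a pair, the event $\{D_t\le x,\ 2x\le D_{t+1}\le4x\}$ has probability at least $c\delta x^{2\delta}\ge c\delta$. On this event, $c\le\Omega|X_t-X_{t+1}|\le1$, so $H(X_t,X_{t+1})\ge c$. Hence
$$\mathbf E\hat H(\phi+\delta)\ge cn\delta.$$

The second constraint in (14) now gives
$$cn\hat\delta\le\epsilon_n(K+Cn\hat\delta\log\Omega)+2K/\log n .$$
Since $\epsilon_n\log\Omega\to0$, we obtain $n\hat\delta\log\Omega=o(K)$. By (15), $\hat K(\hat\phi)=(1+o(1))K$. ∎
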